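# Unbiased estimates for non-Gaussian crossed effects models: an exponential barrier for block-wise Gibbs couplings and a linear-cost alternative

Claude

*Autonomous unpublished manuscript*

## Abstract

For Gaussian targets, coupled blocked Gibbs samplers (BGSs) meet about as quickly as they converge, so removing their bias costs little. We show that this fails exponentially in a standard non-Gaussian model. Consider crossed random effects with Laplace errors, fixed variances, $K$ factors, $D$ observations per level and $N$ observations in total. The design is random and balanced, the data come from the model, and $K,D$ are fixed with $C\sqrt D\le K\le D/(C\log^2D)$ for a large constant $C$. With known intercept, the posterior is strongly log-concave and the BGS mixes in $O(\log N)$ sweeps. Yet, with high probability, *every* coupling that proceeds one block at a time needs $e^{\Omega(N)}$ sweeps to meet from independent warm starts, including exact posterior draws. We then show that damping the updates removes the obstruction. For any fixed number of factors, any design with a bounded number of observations per level, any concave Lipschitz log-likelihood, and known variance and intercept, a damped BGS contracts under common random numbers at a rate independent of $N$. This gives meeting times of order $\log N$, and unbiased estimates of all posterior means at expected cost $O(N)$.

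## 1 Introduction

Unbiased Markov chain Monte Carlo (UMCMC) runs two coupled copies of a chain and uses their differences to cancel the burn-in bias (Glynn and Rhee, 2014; Jacob et al., 2020). Its cost is governed by the time the copies take to meet, whereas the cost of ordinary MCMC is governed by the mixing time. The method is attractive when the two are comparable.

Ceriani, Pandolfi and Zanella (2024), henceforth CPZ, ask whether this is so for blocked Gibbs samplers (BGSs) in large models with crossed dependence. For Gaussian targets they bound the meeting time of a practical coupling by the relaxation time, up to logarithms. For generalized linear mixed models (GLMMs) they report encouraging simulations, using a Laplace response with two or three factors. This leaves two questions. Does fast mixing of the BGS still guarantee a fast coupling outside the Gaussian case? And can unbiased estimates for crossed GLMMs be obtained at linear cost?

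For couplings built block by block, we answer the first question negatively, using the same Laplace response. In a well-specified model with many factors, every such coupling takes exponential time to meet from independent warm starts (Theorem 1), although the sampler mixes in logarithmic time (Theorem 2). The coupling may use the whole past of both chains and unlimited computation, and may couple the coordinates of a block in any way.

We answer the second question positively for concave Lipschitz log-likelihoods, with known hyperparameters and a bounded number of observations per level. A damped BGS contracts under common random numbers for every such design and data set (Theorem 3). This yields unbiased posterior means at linear cost (Corollary 2). On the posteriors of Theorem 1 with known intercept, shortening the moves thus reduces the meeting time from exponential to logarithmic.

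Section 2 describes the models and earlier work, and Section 3 defines the samplers and couplings. Section 4 contains the results on the BGS and Section 5 those on its damped version. All proofs are in the appendix.

## 2 Motivation and objectives

There are $N$ observations and $K$ categorical factors. Observation $n$ belongs to level $i_k[n]\in\{1,\dots,I_k\}$ of factor $k$. The effects are $\mathbf a=(\mathbf a_1,\dots,\mathbf a_K)\in\mathbb R^p$, with $p=\sum_kI_k$. The design matrix $Z$ is defined by $(Z\mathbf a)_n=\sum_ka_{k,i_k[n]}$. Each level contains between $1$ and $D$ observations, so that
$$\|Z\|^2\le\kappa:=KD .$$

**Model 1** (Crossed GLMMs with Lipschitz log-likelihood). For a fixed prior precision $\tau>0$, the posterior is
$$\pi(\mathbf a)\propto\exp\Big(-\frac\tau2\|\mathbf a\|^2-\sum_{n=1}^N\psi_n\big((Z\mathbf a)_n\big)\Big),$$
where each $\psi_n$ is convex and $1$-Lipschitz. The design is otherwise arbitrary.

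The data and a known intercept are absorbed in $\psi_n$, and any other Lipschitz constant reduces to $1$ by rescaling. Model 1 covers logistic, Laplace, Huber and quantile regression likelihoods.

**Model 2** (Laplace or Huber response on a random design). Let $I_k=I$ and $N=DI$. Independently for each factor, the observations are allocated uniformly at random to the levels, with exactly $D$ in each. The data are generated from, and analysed under,
$$y_n=\mu+(Z\mathbf a)_n+e_n,\qquad a_{k,i}\overset{iid}\sim N(0,\tau^{-1}),\qquad D^{-1}\le\tau\le D .$$
The errors are i.i.d. with density proportional to $e^{-\psi}$, where
$$\psi(t)=\frac12\int_{-1}^1|t-\zeta s|\,ds,\qquad 0\le\zeta\le\frac1{2\sqrt D}.$$
The intercept $\mu$ is either known or assigned a flat prior.

The choice $\zeta=0$ gives Laplace errors. The choice $\zeta>0$ gives the Huber loss, which has a bounded second derivative. With known $\mu$, Model 2 is a special case of Model 1.

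### 2.1 Asymptotic regime and computational cost

We fix $K,D,\tau$ and let $N\to\infty$. This is the sparse regime, where $p$ is proportional to $N$. Evaluating a univariate conditional density or quantile counts as one operation. For the Laplace response these conditionals are piecewise Gaussian with at most $D+1$ pieces. One iteration of any sampler below then costs $O(N)$.

### 2.2 Related literature

Scalable BGSs for crossed effects were developed by Papaspiliopoulos et al. (2020, 2023). Besides CPZ, the closest work on the cost of UMCMC is Papp and Power (2026). They show that UMCMC can match standard MCMC when a contractive coupling is available, and verify contractivity for Gibbs samplers under weak dependence. Theorem 1 shows that rapid mixing does not supply such a coupling among the block-wise ones. Theorem 3 constructs one for a modified sampler, without a weak dependence assumption on the posterior.

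Markovian couplings are known to be inefficient in other settings. Kumar and Ramesh (2001) prove an exponential lower bound for the Jerrum–Sinclair chain on a specially built graph. Burdzy and Kendall (2000) and Bou-Rabee et al. (2026) study chains and diffusions for which such couplings miss the true convergence rate. Bernard et al. (2010) observe numerically that particular couplings of spin glasses and hard spheres become chaotic. Our lower bound concerns a log-concave posterior with typical data, and a whole class of couplings.

On the mixing side, Ascolani et al. (2024) prove entropy contraction for random-scan Gibbs samplers in terms of a condition number, which is infinite for the Laplace response. Blanca and Rafid (2026) study systematic scans under approximate tensorization. Our proof of Theorem 2 adapts the idea of Marton (2013) of deriving entropy inequalities from Wasserstein contraction.

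The auxiliary variable of Section 5 is that of the proximal sampler (Titsias and Papaspiliopoulos, 2018; Lee et al., 2021; Chen et al., 2022). That sampler is known to contract when its $p$-dimensional conditional is drawn exactly. We show that three Gibbs passes suffice, and that plain common random numbers achieve the contraction.

## 3 Background on couplings and BGSs

### 3.1 Notation

The letters $C,c$ denote positive absolute constants that may change from line to line. Numbered constants are absolute and fixed. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $K,D,\tau$, but not on $N$. We write $\mathrm{KL}$ for relative entropy and $W_2$ for the Wasserstein-2 distance. The notation $n\in j$ means that observation $n$ belongs to level $j$.

### 3.2 Background on UMCMC

Let $(\mathbf X^t,\mathbf Y^t)_{t\ge0}$ be coupled copies of a $\pi$-invariant chain with kernel $P$, started from $(\pi_0P)\otimes\pi_0$. They stay together after the meeting time $T=\min\{t:\mathbf X^t=\mathbf Y^t\}$. If $g$ is bounded, the chain converges in total variation and $T$ has geometric tails, then
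$$g(\mathbf Y^0)+\sum_{t=0}^{T-1}\big(g(\mathbf X^t)-g(\mathbf Y^t)\big)$$
has mean $\mathbb E_\pi[g]$ and finite variance. This estimator and its lagged and time-averaged variants all require running the chains up to time $T$.

### 3.3 Blocked Gibbs kernels

Let $P_k$ redraw $\mathbf a_k$ from its full conditional, which is a product over the levels of factor $k$. One sweep, with kernel $P$, applies $P_1,\dots,P_K$ in this order.

When $\mu$ has a flat prior we use local centering, as in Papaspiliopoulos et al. (2023) and Section 6 of CPZ, with exact conditional draws. Just before $P_k$, the intercept is redrawn with $\mu+\mathbf a_k$ held fixed. This leaves the residuals unchanged and replaces the average of $\mathbf a_k$ by a fresh $N(0,(\tau I)^{-1})$ variable.

### 3.4 Block-wise couplings

Call the draw of one block, or of $\mu$, a *step*. A coupling is **block-wise** if the two chains perform their steps together and, given the joint past, the next draw of each chain has the law prescribed by the sampler. The joint law of the two draws is unrestricted.

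This class contains common random numbers, maximal couplings of single coordinates or whole blocks, and optimal transport couplings of whole blocks. It also contains every adaptive rule for switching among them, such as the two-step strategy of CPZ. It does not contain couplings that look ahead to the randomness of later blocks.

## 4 Bounds for blocked Gibbs samplers

### 4.1 Lower bound on meeting times

**Theorem 1** (Barrier for block-wise couplings). *There is an absolute constant $C_0$ with the following property. Let $D\ge2$ and*
$$C_0\sqrt D\le K\le\frac{D}{C_0\log^2D}.\tag{1}$$
*Then there are $\eta>0$ and $I_0$, depending only on $K$ and $D$, such that for $I\ge I_0$ the following holds with probability at least $1-e^{-\eta N}$ over the design and data of Model 2. For every block-wise coupling of the BGS, and every law of $(\mathbf X^0,\mathbf Y^0)$ with density at most $e^{\eta N}$ with respect to $\pi\otimes\pi$,*
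$$\Pr\big(T\le e^{\eta N}\big)\le e^{-\eta N}.$$
*This holds both for known $\mu$ and for a flat prior on $\mu$ with local centering.*

The initial condition covers $(\pi_0P^L)\otimes\pi_0$ for every lag $L$ and every $\pi_0\le e^{\eta N/2}\pi$. The proof also shows that the two vectors of effects stay at squared distance at least $I/D$.

The mechanism can be described informally. A full conditional has width of order $h=D^{-1/2}$. Only about $\sqrt D$ of its $D$ observations have a residual within $h$ of zero. These alone contribute curvature, and every block update reshuffles them. If the two chains have different sets of such observations, their conditional means differ by an unpredictable amount of order $hD^{-1/4}$. Summed over the factors, this separates the two residuals of a typical observation by $h\sqrt K D^{-1/4}$. When $K\gg\sqrt D$ this exceeds $h$, so the two sets remain different. With a Gaussian response all observations contribute the same curvature, and the effect disappears.

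**Remark 1.** The constant $C_0$ given by the proof is large. The theorem therefore does not conflict with the experiments of CPZ, which have $K\le3$. It makes no claim about cold starts, Metropolis-within-Gibbs updates or look-ahead couplings. We also do not prove that the order $\sqrt D$ is sharp.

### 4.2 Connection to mixing times

For a sufficiently small absolute constant $c_0$, set
$$\sigma_0=c_0\min\{\tau\kappa^{-3},\ \kappa^{-1},\ \tau^{-1/2}\}.\tag{2}$$

**Theorem 2** (Entropy contraction). *For Model 1 and every probability measure $\nu$,*
$$\mathrm{KL}(\nu P\,|\,\pi)\le(1-\gamma)\,\mathrm{KL}(\nu\,|\,\pi),\qquad\gamma^{-1}=1+CK\kappa^2\tau^{-3}\sigma_0^{-4}.$$
*Moreover, for all $\mathbf x\in\mathbb R^p$ and $t\ge0$,*
$$\|P^{t+1}(\mathbf x,\cdot)-\pi\|_{TV}\le\kappa(1-\gamma)^{t/2}\Big(\|\mathbf x\|+\sqrt p\,\big(D/\tau+\tau^{-1/2}\big)\Big).$$

Since $\gamma$ does not depend on $N$, the two theorems combine as follows.

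**Corollary 1.** *Consider Model 2 with known $\mu$, under (1). With probability $1-e^{-\Omega(N)}$, the BGS mixes in $O(\log N)$ sweeps from any point of polynomially bounded norm, while every block-wise coupling started from $\pi\otimes\pi$ has $\mathbb E[T]\ge e^{\Omega(N)}$.*

For $\zeta>0$ the posterior has condition number at most $1+\kappa/(\tau\zeta)$. A condition number bounded in $N$ therefore does not prevent the separation.

## 5 A damped sampler for crossed GLMMs

### 5.1 Algorithms for Model 1

Fix $0<\sigma\le\sigma_0$ and let $\lambda=1-\tau\sigma^2\ge1/2$. Augment $\pi$ with $\mathbf b\mid\mathbf a\sim N(\lambda\mathbf a,\lambda\sigma^2\mathrm{Id})$. Since $\tau+\lambda/\sigma^2=1/\sigma^2$,
$$\pi(\mathbf a\mid\mathbf b)\propto\exp\Big(-\frac{\|\mathbf a-\mathbf b\|^2}{2\sigma^2}-\sum_n\psi_n\big((Z\mathbf a)_n\big)\Big).\tag{3}$$
The full conditionals of (3) are still products over levels.

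**Algorithm 1** (One iteration of the damped BGS).

1. Draw $\mathbf b\sim N(\lambda\mathbf a,\lambda\sigma^2\mathrm{Id})$.
2. Starting from the current $\mathbf a$, make three passes over the blocks $k=1,\dots,K$. Draw each coordinate from its full conditional under (3) by inverting the distribution function.

The resulting kernel $Q$ leaves $\pi$ exactly invariant. In the common random number (crn) coupling, the two chains share the Gaussian vector in step 1 and the uniform variables in step 2. To obtain exact meetings we use the two-step construction of Roberts and Rosenthal (2002) and CPZ.

**Algorithm 2** (Two-step coupling of $Q$). Let $\varepsilon=\sigma/(2K)$.

1. If $\|\mathbf X^t-\mathbf Y^t\|>\varepsilon$, use the crn coupling.
2. Otherwise, maximally couple the draw of $\mathbf b$ and then, in turn, the $K$ block draws of the first pass. Use the crn coupling after the first failure, and in the last two passes.

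### 5.2 Bound on meeting times

**Theorem 3** (Contraction and meeting). *Consider Model 1 with $0<\sigma\le\sigma_0$.*

*(a) One crn iteration from $(\mathbf x,\mathbf y)$ produces $(\mathbf X',\mathbf Y')$ with*
$$\mathbb E\|\mathbf X'-\mathbf Y'\|^2\le\lambda\|\mathbf x-\mathbf y\|^2 .$$

*(b) Under Algorithm 2, with $\alpha=c/\log(2p)$ and for all $t\ge0$,*
$$\Pr(T>t+1\mid\mathbf X^0,\mathbf Y^0)\le\big(\lambda^t\,\|\mathbf X^0-\mathbf Y^0\|^2/\varepsilon^2\big)^\alpha .$$
*In particular,*
$$\mathbb E[T\mid\mathbf X^0,\mathbf Y^0]\le\frac C{\tau\sigma^2}\Big(\log(2p)+\log_+\frac{\|\mathbf X^0-\mathbf Y^0\|}\varepsilon\Big).$$

Damping makes all $K$ blocks see, to leading order, the same smoothed curvature for a given observation. The mean response to a perturbation is then symmetric and dissipative. It absorbs the random part of the response, which is of higher order in $\sigma$.

### 5.3 Unbiased estimates at linear cost

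For Lipschitz test functions, the random truncation of Glynn and Rhee (2014) removes the logarithm. Start the crn coupling from $\mathbf Y^0=\mathbf 0$ and $\mathbf X^0\sim Q(\mathbf 0,\cdot)$. Independently, draw $G$ with $\Pr(G\ge t)=\lambda^{t/2}$ for $t\ge0$.

**Corollary 2.** *In the setting of Theorem 3, let $g:\mathbb R^p\to\mathbb R^q$ be $1$-Lipschitz and set*
$$\hat g=g(\mathbf 0)+\sum_{t=0}^G\lambda^{-t/2}\big(g(\mathbf X^t)-g(\mathbf Y^t)\big).$$
*Then $\mathbb E[\hat g]=\mathbb E_\pi[g]$, $\ \mathbb E\|\hat g-\mathbb E_\pi[g]\|^2\le Cp/(\tau\sigma)^2$ and $\mathbb E[G]\le2/(\tau\sigma^2)$.*

Taking $g(\mathbf a)=\mathbf a$ and $\sigma=\sigma_0$ gives unbiased estimates of all $p$ posterior means. Their average variance is $O(1)$ and their total expected cost is $O(N)$.

**Remark 2.** The constants are polynomial in $K$, $D$, $\tau$ and $1/\tau$, but of high degree. Formula (2) is a worst-case sufficient condition and is not intended as a tuning rule.

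## Appendix A. Proofs

### A.1 Standard tools

For a real random variable $\xi$, define its dispersion
$$\operatorname{disp}(\xi)=\inf_{b\in\mathbb R}\mathbb E\min\{(\xi-b)^2,1\}.$$
For a vector, $\operatorname{disp}$ refers to a uniformly chosen coordinate. If $\xi'$ is an independent copy of $\xi$, then
$$\operatorname{disp}(\xi)\le\mathbb E\min\{(\xi-\xi')^2,1\}\le4\operatorname{disp}(\xi).\tag{4}$$
We use four published facts.

**(F1)** (Esseen, 1968, combined with (4).) For independent $\xi_j$ and $R\ge1$,
$$\sup_z\Pr\Big(\Big|\sum_j\xi_j-z\Big|\le R\Big)\le CR\Big(\sum_j\operatorname{disp}(\xi_j)\Big)^{-1/2}.$$

**(F2)** (McDiarmid, 1989.) Consider a function of $O(I)$ variables and $O(1)$ uniform permutations of $\{1,\dots,N\}$, all independent. Suppose it changes by $O(1)$ when one variable is altered or two entries of a permutation are swapped. Then, for fixed $\delta>0$, it deviates from its mean by $\delta I$ with probability $e^{-\Omega(I)}$.

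**(F3)** (Otto and Villani, 2000.) If $\nu'$ is $\tau$-strongly log-concave, then $W_2^2(\nu,\nu')\le(2/\tau)\mathrm{KL}(\nu\,|\,\nu')$.

**(F4)** (Bakry and Ledoux, 1996.) A $1$-strongly log-concave density $q$ on $\mathbb R$ with distribution function $F$ satisfies $q\ge\sqrt{2/\pi}\,\min\{F,1-F\}$.

### A.2 Proof of Theorem 1

Put $h=D^{-1/2}$. By (1), taking $C_0$ large makes $h$ as small as needed. In this section, hidden constants depend only on $K$ and $D$.

We work with the scaled residuals $\rho_n=(y_n-\mu-(Z\mathbf a)_n)/h$. Let $S(t)=\psi'(ht)$. This function is odd and nondecreasing, and equals $\operatorname{sign}(t)$ for $|t|>1/2$. Updating a level $j$ with current effect $a$ adds $hu$ to $a$ and subtracts $u$ from its $D$ residuals. The *increment* $u$ has density proportional to $e^{-U}$, where $U$ is convex and
$$U'(u)=h\sum_{n\in j}S(u-\rho_n)+\tau ha+\tau h^2u.\tag{5}$$

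Let $\beta=10^{-3}$, and fix an absolute $M\ge8$ with $5e^{-M^2/256}\le\beta/2$. We use three terms.

- An observation is *active* if $|\rho_n|\le1$.
- A level $j$ is *crowded* if $\#\{n\in j:|\rho_n|\le s\}>4s/h$ for some $s\ge1$.
- A level is *$R$-regular* if $U'(R)$ and $-U'(-R)$ both lie in $[R/4,3R]$. It is *regular* if it is $M$-regular.

Split the factors into the halves $\{1,\dots,\lfloor K/2\rfloor\}$ and $\{\lfloor K/2\rfloor+1,\dots,K\}$. Within a half $\mathcal H$, form $m=\lfloor|\mathcal H|/2\rfloor\ge K/5$ disjoint *pairs* $(k,k+1)$. An observation is a *twin* for a pair if another observation shares both of its levels in that pair. Let $\ell_n$ be the number of pairs of $\mathcal H$ at whose start $n$ is active.

The absolute constants $C_1$ and $A\ge2$ are chosen in Lemmas 2 and 3. A half-sweep of one chain over $\mathcal H$ is **typical** if the following hold.

- **(T1)** For each pair, there are at most $I$ twins, and the number of observations active at its start lies in $[0.9I/h,\,1.1I/h]$.
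- **(T2)** Before and after each block draw, every factor has at most $h^2I$ crowded levels.
- **(T3)** In each block draw, at most $\beta I$ levels are not regular, at most $\beta I$ have $|u|>2M$, and at most $h^2I$ have $|u|>h^{-1/2}$.
- **(T4)** $\|\mathbf a\|^2\le2KID$ at both ends of the half-sweep.
- **(T5)** $\sum_n\ell_n^2\le C_1K^{3/2}I/h$.
- **(T6)** For all $\mathbf w,\mathbf w'\in\mathbb R^{KI}$ with squared norms at most $8KID^2$ and $\sum_{k\notin\mathcal H}\operatorname{disp}(\mathbf w_k)\ge A$, at least $m/2$ pairs are *separated*.

To define the last term, fix a pair $(k,k+1)$. Let $\Delta_{n,k}$ be the sum, over $r\notin\{k,k+1\}$, of $w'_{r,i_r[n]}$ if $r\in\mathcal H$ and $r<k$, and of $w_{r,i_r[n]}$ otherwise. The pair is separated if
$$\sup_z\#\{n\text{ active at its start}:|\Delta_{n,k}-z|\le5\}\le\frac I{5h}.\tag{6}$$

The proof rests on Lemmas 1–5, which follow it.

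**Proof of Theorem 1.** Apply Lemmas 2 and 3 and Markov's inequality. Outside a set of designs and data of probability $e^{-\Omega(I)}$, a stationary half-sweep over either half is typical with conditional probability $1-e^{-\Omega(I)}$. Fix such a design and data set, and a block-wise coupling.

Suppose first that $(\mathbf X^0,\mathbf Y^0)\sim\pi\otimes\pi$, so each chain is stationary. Define the *scaled difference* as the effects of $\mathbf Y$ minus those of $\mathbf X$, divided by $h$. The *energy* of a half is the sum over its blocks of the dispersions of the scaled difference.

*Initial energy.* Realize $\mathbf X^0$ as the end of a stationary half-sweep over the second half, independent of $\mathbf Y^0$. Consider the draw of a block $k$ at which at least $I/2$ levels are regular, and let $\mathbf w_k$ be the resulting scaled difference. By Lemma 1, $\Pr(|w_{k,j}-w_{k,j'}|\ge1)\ge6c_1$ for regular $j$ and any $j'\ne j$. Hence $I^{-2}\sum_{j,j'}\min\{(w_{k,j}-w_{k,j'})^2,1\}$ has conditional mean at least $2c_1$. By (F2), (4) and (T3), the second half has initial energy at least $Kc_1/8\ge A$, with probability $1-e^{-\Omega(I)}$.

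*Propagation.* Consider a half-sweep over $\mathcal H$ that is typical for both chains, and suppose the other half has energy at least $A$. Let $\mathbf w,\mathbf w'$ be the scaled differences at its start and end. By (T4) they are admissible in (T6), so at least $m/2$ pairs are separated for $\mathbf X$. By Lemma 5, outside an event of probability $e^{-\Omega(I)}$, the new energy of $\mathcal H$ is at least
$$\frac m2\,e_0h\ \ge\ \frac{e_0K}{10\sqrt D}\ \ge\ A .$$
The last inequality holds when $C_0\ge10A/e_0$.

By induction and a union bound, the second half has energy at least $A$ after each of the first $t$ sweeps, except with probability $(2t+1)e^{-\Omega(I)}$. On that event the effects are at squared distance at least $h^2I$, and $T>t$.

An initial law with density at most $e^{\eta N}$ multiplies the failure probability by at most $e^{\eta N}$. Taking $\eta$ small finishes the proof. ∎

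Let $\nu$ be the law of $e_n/h$. Since $|t|\le\psi(t)\le|t|+\zeta/2$, its density is within a factor $e^{\pm h}$ of $\frac h2e^{-h|\rho|}$.

**Lemma 1.** *At a regular level, the increment has density at least an absolute $c_1>0$ on $[-4,4]$. Suppose that a level has i.i.d. residuals of law $\nu$ and an independent $N(0,\tau^{-1})$ effect, and let $8\le R\le1/h$. Then it fails to be $R$-regular with probability at most $4e^{-R^2/256}$, even given the value of one residual. Moreover $\Pr(|u|>2R)\le5e^{-R^2/256}$.*

*Proof.* At a regular level, $U$ varies by at most $6M^2$ on $[-M,M]$ and grows with slope at least $2$ outside. We may take $c_1=e^{-6M^2}/(2M+1)$.

The mean of $S(R-\rho)$ lies between $\Pr(|\rho|\le R-\frac12)$ and $\Pr(|\rho|\le R+\frac12)$, hence in $[hR/2,3hR/2]$. Since $\tau h^2\le1$, equation (5) gives $\mathbb EU'(R)\in[R/2,5R/2]$. The centred variable is sub-Gaussian with variance proxy $h^2D+\tau h^2\le2$. It therefore exceeds $R/8$ in absolute value with probability at most $2e^{-R^2/256}$. Fixing one residual changes $U'$ by at most $2h\le R/8$. The same argument applies at $-R$.

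Finally, at an $R$-regular level, $U(t+R)\ge U(t)+R^2/4$ for $t\ge R$, and symmetrically on the left. So $|u|>2R$ has conditional probability at most $e^{-R^2/4}$. ∎

In the next two lemmas, probabilities refer jointly to the design, the data and a stationary half-sweep.

**Lemma 2.** *For a suitable absolute $C_1$, (T1)–(T5) hold with probability $1-e^{-\Omega(I)}$.*

*Proof.* A posterior draw and the true parameter have the same joint law with the data, a fact often called the Nishimori identity. Hence at every step, given the design,
$$(\mathbf a,\boldsymbol\rho)\sim N(0,\tau^{-1})^{\otimes KI}\otimes\nu^{\otimes N}.\tag{7}$$
This also holds under the flat prior. In that case the posterior law of $(\mathbf a,\boldsymbol\rho)$ is the conditional law of the true effects and scaled errors, given $\mathbf y$ modulo constant vectors.

Under (7), the expected number of active observations is $I/h$ up to a factor $e^{\pm2h}$. A crowded level has more than $2q/h$ residuals in $[-q,q]$ for some integer $q\ge1$. The mean of this count is at most $1.1q/h$, so a level is crowded with probability at most $\sum_qe^{-cq/h}\le h^2/2$. Levels of the same factor are independent. Chernoff bounds and Lemma 1, with $R=M$ and $R=h^{-1/2}/2$, give (T2)–(T4) and the count in (T1). The expected number of twins is $O(1)$, so (F2) gives the rest of (T1).

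For (T5), regard the residual paths as functions of independent inputs. These are the initial residuals, one permutation per factor of $\mathcal H$, and, for each level, its effect just before the draw and one uniform variable. Altering one input, or swapping two entries of a permutation, affects at most $2D^K$ paths. By (F2), it suffices to prove $\mathbb E\ell_n^2\le ChK^{3/2}$ for large $I$.

*The path of one residual.* Put $\mathcal C_0(n)=\{n\}$. Let $\mathcal C_t(n)$ be the union of $\mathcal C_{t-1}(n')$ over all $n'$ in the level of $n$ for the $t$-th factor of $\mathcal H$. After $t$ draws, $\rho_n$ depends only on inputs of observations and levels contained in $\mathcal C_t(n)$.

With probability $1-O(1/I)$, at every $t$, the sets $\mathcal C_{t-1}(n')$ of the $D-1$ companions of $n$ are disjoint from $\mathcal C_{t-1}(n)$. Indeed, only $O(1)$ observations $n'$ violate disjointness, and the companions are chosen uniformly. Given such a design, the companions' residuals are i.i.d. by (7), and independent of the history of $n$.

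The path of $\rho_n$ is then a stationary Markov chain. Its kernel $\mathsf T$ is reversible with respect to $\nu$, because the update of a level is reversible with respect to (7). By Lemma 1, $\mathsf T(\rho,d\rho')\ge c\,d\rho'$ for $|\rho-\rho'|\le4$.

*Its visits to $[-1,1]$.* Let $f=\mathbf 1_{[-1,1]}$, $g=\sum_{s\ge0}(1-1/K)^s\mathsf T^sf$ and $\Gamma=\langle f,g\rangle_\nu$. By reversibility,
$$\Gamma=\frac1K\|g\|_\nu^2+\frac{1-1/K}2\iint\big(g(\rho)-g(\rho')\big)^2\,\nu(d\rho)\,\mathsf T(\rho,d\rho').$$
Let $L=\lceil\sqrt K\rceil$, and let $g_j$ be the Lebesgue average of $g$ on $[2j-1,2j+1]$. The density of $\nu$ is at least $ch$ on $[-1,2L+1]$. Therefore
$$\sum_{j=1}^Lg_j^2\le\frac{CK\Gamma}h,\qquad\sum_{j=0}^{L-1}(g_j-g_{j+1})^2\le\frac{C\Gamma}h .$$
Comparing $g_0$ with the smallest of $g_1,\dots,g_L$ gives $g_0^2\le C\sqrt K\,\Gamma/h$. Also $\Gamma\le2hg_0$, so $\Gamma\le Ch\sqrt K$. Thus
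$$\mathbb E\ell_n^2\le2K\sum_{s=0}^K\langle f,\mathsf T^sf\rangle_\nu+O(1/I)\le8K\Gamma+O(1/I)\le ChK^{3/2}.\qquad∎$$

**Lemma 3.** *For a suitable absolute $A$, the probability that (T1) and (T5) hold while (T6) fails is $e^{-\Omega(I)}$.*

*Proof.* By (5) and (7), the design of the factors outside $\mathcal H$ is independent of the design of $\mathcal H$ and the trajectory of $(\mathbf a,\boldsymbol\rho)$ during the half-sweep. Condition on the latter two, and assume (T1) and (T5). With $\ell_*=100C_1\sqrt K$,
$$\sum_n\ell_n\mathbf 1\{\ell_n>\ell_*\}\le\frac{KI}{100h}\le\frac{mI}{20h}.\tag{8}$$

Suppose (T6) fails. Then there are admissible $\mathbf w,\mathbf w'$ and shifts $z_k$, one per pair, for which more than $mI/(10h)$ couples $(n,k)$ have $n$ active and $|\Delta_{n,k}-z_k|\le5$.

Round $\mathbf w,\mathbf w'$ to multiples of $1/K$, and each $z_k$ to an integer. This moves $\Delta_{n,k}-z_k$ by at most $1$ and the sum of dispersions by at most $1$. By (8), the rounded objects satisfy $\sum_nF_n\ge mI/(20h)$, where
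$$F_n=\mathbf 1\{\ell_n\le\ell_*\}\sum_{\text{pairs }k:\ n\text{ active}}\mathbf 1\{|\Delta_{n,k}-z_k|\le6\}.$$
Counting lattice points in a ball, there are at most $(CKD)^{2KI}$ rounded vectors. There are $I^{O(1)}$ relevant choices of shifts.

Fix one choice. Suppose temporarily that the levels $i_r[n]$, for $r\notin\mathcal H$, are i.i.d. uniform. Then $\Delta_{n,k}$ is a fixed number plus $\sum_{r\notin\mathcal H}w_{r,i_r[n]}$. By (F1), for $A$ large, each event $|\Delta_{n,k}-z_k|\le6$ has probability at most $1/100$. The $F_n$ are independent, lie in $[0,\ell_*]$, and have total mean at most $0.011\,mI/h$. Using $\mathbb Ee^{F_n/\ell_*}\le e^{2\mathbb EF_n/\ell_*}$,
$$\Pr\Big(\sum_nF_n\ge\frac{mI}{20h}\Big)\le\exp\Big(-\frac{0.028\,mI}{h\ell_*}\Big)\le e^{-c\sqrt{KD}\,I}.$$

An i.i.d. allocation of one factor is balanced with probability $N!/(D!^I\,I^N)\ge(e\sqrt D)^{-I}$. Conditioning on balance and taking the union bound therefore cost a factor at most $e^{CKI\log D}$. By (1), $\sqrt{KD}\ge\sqrt{C_0}\,K\log D$. The claim follows for $C_0$ large. ∎

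Fix a smooth even probability density $\chi$ supported in $[-\frac12,\frac12]$. Call $f$ a *test function* if $|f(s)-f(t)|\le\min\{|s-t|,1\}$ for all $s,t$.

**Lemma 4.** *Let $q\propto e^{-U}$ and $\tilde q\propto e^{-\tilde U}$ be positive log-concave densities on $\mathbb R$, with $q\ge c_1$ on $[-3,3]$. For an absolute $c_2>0$, some test function $f$ satisfies*
$$\int f\,(\tilde q-q)\ge c_2\min\Big\{1,\Big|\int\chi\,(\tilde U'-U')\Big|\Big\}.$$

*Proof.* Consider the tent functions of height $1/2$ on $[2,3]$ and on $[-3,-2]$. If one of them has integrals under $q$ and $\tilde q$ that differ by at least $c_1/8$, use it with the appropriate sign.

Otherwise $\tilde q\ge c_1/2$ somewhere in each interval, and hence on all of $[-2,2]$ by log-concavity. For $s,t\in[-2,2]$ we then have $\tilde q(\frac{s+t}2)\ge\sqrt{\tilde q(s)c_1/2}$. Integrating over the midpoint gives $\tilde q(s)\le1/(2c_1)$. The same bounds hold for $q$. Thus $\log q$ and $\log\tilde q$ are concave and bounded on $[-2,2]$, and so $C$-Lipschitz on $[-1,1]$. Integrating by parts,
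$$\int\chi\,(\tilde U'-U')=\int\chi'\,(\log\tilde q-\log q)=\int f_0\,(\tilde q-q),\qquad f_0=\chi'\int_0^1\frac{ds}{s\tilde q+(1-s)q}.$$
The function $f_0$ is bounded and Lipschitz with absolute constants. A multiple of $\pm f_0$ is the required test function. ∎

**Lemma 5.** *There is an absolute $e_0\in(0,1)$ with the following property. Fix a design, data, a block-wise coupling, a half-sweep and a pair $(k,l)$ with $l=k+1$. Let $\mathbf w,\mathbf w'$ be the scaled differences at the two ends of the half-sweep. Let $\mathcal E$ be the event that the half-sweep is typical for both chains, the pair is separated for $\mathbf X$, and*
$$\operatorname{disp}(\mathbf w'_k)+\operatorname{disp}(\mathbf w'_l)<e_0h .$$
*Then $\Pr(\mathcal E)\le e^{-\Omega(I)}$, uniformly in all these choices.*

*Proof.* Index the levels of $k$ by $j$ and those of $l$ by $i$. In expressions involving an observation $n$, we write $j=i_k[n]$ and $i=i_l[n]$. Tildes refer to $\mathbf Y$. Let $u_j,\tilde u_j$ and $v_i,\tilde v_i$ be the increments in the two blocks.

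Let $\mathcal F$ and $\mathcal G$ be the joint pasts just before the draws of blocks $k$ and $l$. Within this proof, $\rho_n$, $\tilde\rho_n$, $\mathbf w_k$ and $\mathbf w_l$ denote values at time $\mathcal F$. Local centering only adds a constant to a block, which does not affect its dispersion.

*Step 1: reduction to fixed centres.* For $b,b'\in\mathbb R$, put
$$s_j=b-w_{k,j},\qquad t_i=b'-w_{l,i},\qquad\delta_j=\tilde u_j-u_j-s_j,\qquad\delta'_i=\tilde v_i-v_i-t_i .$$
On $\mathcal E$, and for large $I$, there are $b,b'\in I^{-1}\mathbb Z$ with
$$\sum_j\min\{\delta_j^2,1\}+\sum_i\min\{\delta_i'^2,1\}\le2e_0hI.\tag{9}$$
Let $M'=4M+1$. By (9) and (T3),
$$\#\{j:|s_j|>M'\}\le3\beta I,\qquad\#\{i:|t_i|>M'\}\le3\beta I.\tag{10}$$
In particular, $b$ and $b'$ are within $M'$ of some coordinate of $\mathbf w_k$ and $\mathbf w_l$ respectively. So $(b,b')$ lies in an $\mathcal F$-measurable set of size $O(I^4)$. It suffices to fix an $\mathcal F$-measurable $(b,b')$ and to bound the probability of the event $\mathcal E'$ that both $\mathcal E$ and (9) hold.

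*Step 2: useful observations.* Call $n$ *useful* if it is active for $\mathbf X$, it is not a twin, $j$ is regular for $\mathbf X$, $|s_j|\le M'$, and $|\tilde\rho_n-s_j-t_i|\ge4$. Let $\mathcal I$ be the set of levels $i$ with at least $0.2/h$ useful observations. This set is $\mathcal F$-measurable. We claim that $|\mathcal I|\ge I/10$ on $\mathcal E'$.

We have $\tilde\rho_n-s_j-t_i=\rho_n-(\Delta_{n,k}-z)$ for some $z$ not depending on $n$. From the at least $0.9I/h$ active observations, discard the following.

- Those with $|\Delta_{n,k}-z|\le5$. By (6), there are at most $0.2I/h$.
- Twins, and those in a level of $k$ or $l$ that is crowded for $\mathbf X$. There are at most $3I$.
- Those remaining for which $j$ is not regular or $|s_j|>M'$. By (T3) and (10), there are at most $4\beta I\cdot4/h$.

At least $0.6I/h$ observations remain. They are all useful, and each level $i$ holds at most $4/h$ of them. Levels outside $\mathcal I$ hold at most $0.2I/h$ in total. This proves the claim.

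*Step 3: the score difference.* Let $H=\chi*S$. It is odd and $C$-Lipschitz, and equals $\operatorname{sign}(t)$ for $|t|\ge1$. Let $U_i,\tilde U_i$ be the potentials of $v_i,\tilde v_i$ given $\mathcal G$. By (5),
$$B_i:=\int\chi(v)\big(\tilde U_i'(v+t_i)-U_i'(v)\big)\,dv=B+h\sum_{n\in i}\big[H(\rho_n-u_j)-H(\tilde\rho_n-t_i-\tilde u_j)\big].$$
The prior contribution $B$ does not depend on $i$, because $w_{l,i}+t_i=b'$.

Let $[\,\cdot\,]_h$ denote projection onto $[-h^{-1/2},h^{-1/2}]$. Define the surrogate
$$B_i^\circ=h\sum_{n\in i}\big[H(\rho_n-u_j)-H(\tilde\rho_n-t_i-[u_j+s_j]_h)\big].$$
Given $\mathcal F$, it is a function of the independent variables $u_j$ alone. Its conditional law does not depend on how block $k$ is coupled.

*Step 4: the surrogate fluctuates.* Grouping by $j$ writes $B_i^\circ/h$ as a sum of conditionally independent terms. A useful observation forms a group by itself. For $|u_j|\le3$, its second $H$ term is constant. Its first $H$ term equals $-1$ for $u_j\in[2,3]$ and $+1$ for $u_j\in[-3,-2]$. By Lemma 1, this group has dispersion at least $c_1$.

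By (F1), there is an absolute $\theta\in(0,1)$ such that, for small $h$,
$$\Pr(B_i^\circ\in J\mid\mathcal F)\le1/4$$
for every $i\in\mathcal I$ and every interval $J$ of length $4\theta\sqrt h$.

Consider the intervals of this length centred at multiples of $\theta\sqrt h$. Since $|B_i^\circ|\le2/h$, only $O(1)$ of them matter. Each $u_j$ affects at most $D$ of the $B_i^\circ$. By (F2), with probability $1-e^{-\Omega(I)}$, none of these intervals contains $B_i^\circ$ for more than $|\mathcal I|/4+I/100$ indices $i\in\mathcal I$.

On this event and $\mathcal E'$, whatever the value of $B$, at least $0.065I$ levels satisfy $|B+B_i^\circ|>\theta\sqrt h$. Remove those that are not regular for $\mathbf X$ at time $\mathcal G$, or have $|t_i|>M'$. By (T3) and (10), this leaves a set $\mathcal J$ with $|\mathcal J|\ge I/20$.

*Step 5: the surrogate is accurate on $\mathcal E'$.* Put $d_j=|\tilde u_j-[u_j+s_j]_h|$. An observation with $i\in\mathcal J$ contributes at most $Ch\min\{d_j,1\}$ to $|B_i-B-B_i^\circ|$. It contributes nothing unless
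$$|\tilde\rho_n-\tilde u_j|\le M'+1+d_j .$$
Here $\tilde\rho_n-\tilde u_j$ is the residual of $\mathbf Y$ after the draw of block $k$.

Suppose that $j$ is not crowded for these residuals and that $|\tilde u_j|\le h^{-1/2}$. Then the observations of $j$ contribute at most $Cd_j$ in total, and $d_j\le\min\{|\delta_j|,2h^{-1/2}\}$. By (9) and the Cauchy–Schwarz inequality,
$$\sum_j\min\{|\delta_j|,2h^{-1/2}\}\le\sqrt{2e_0h}\,I+2h^{-1/2}\cdot2e_0hI\le C\sqrt{e_0h}\,I .$$
By (T2) and (T3), there are at most $2h^2I$ other levels $j$. Each contributes at most $2hD=2/h$. Hence $\sum_{i\in\mathcal J}|B_i-B-B_i^\circ|\le(C\sqrt{e_0h}+4h)I$. Together with Step 4, this gives
$$\sum_{i\text{ regular}}\min\{|B_i|,1\}\ge\Big(\frac\theta{20}-C\sqrt{e_0}-4\sqrt h\Big)\sqrt h\,I.\tag{11}$$

*Step 6: the draw of block $l$.* For each $i$ that is regular for $\mathbf X$, apply Lemma 4 to the laws of $v_i$ and $\tilde v_i-t_i$ given $\mathcal G$. This gives $\mathcal G$-measurable test functions $f_i$.

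Given $\mathcal G$, the $v_i$ are independent, and so are the $\tilde v_i$. Apply Hoeffding's inequality to each family separately. With probability at least $1-2e^{-h^2I/2}$,
$$\sum_{i\text{ regular}}\big[f_i(\tilde v_i-t_i)-f_i(v_i)\big]\ge c_2\sum_{i\text{ regular}}\min\{|B_i|,1\}-hI .$$
On $\mathcal E'$, the left side is at most $\sum_i\min\{|\delta_i'|,1\}\le\sqrt{2e_0h}\,I$. This contradicts (11) when $e_0$ and $h$ are below suitable absolute constants. So $\mathcal E'$ is contained in the union of the exceptional events of Steps 4 and 6. ∎

### A.3 Proofs of the results in Section 5

We use Lemmas 6 and 7, which are stated after the main proofs.

**Proof of Theorem 3(a).** We may assume that the $\psi_n$ are smooth. Mollification preserves the hypotheses and converges uniformly. The quantile maps then converge, and the general case follows from Fatou's lemma.

Fix the random numbers and start the iteration from $\mathbf x+s\mathbf d$, where $\mathbf d=\mathbf y-\mathbf x$ and $s\in[0,1]$. Dots denote derivatives in $s$. By Jensen's inequality, it suffices to show that the output $\mathbf a'$ satisfies $\mathbb E\|\dot{\mathbf a}'\|^2\le\lambda\|\mathbf d\|^2$ for each $s$. Fix $s$ and condition on $\mathbf b$. We have $\dot{\mathbf b}=\lambda\mathbf d$, and we put $\Delta=Z\dot{\mathbf b}$.

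Write $\mathbf a=\mathbf b+\sigma\mathbf u$, and let $\mathbf u^r$ be the value of $\mathbf u$ after pass $r$. Then $\dot{\mathbf u}^0=\tau\sigma\mathbf d$. Here $i$ and $j$ range over all $p$ levels. With $\phi$ the standard Gaussian density, $u_i$ is drawn from a density proportional to $\phi e^{-f}$, where
$$f(u)=\sum_{n\in i}\psi_n\Big((Z\mathbf b)_n+\sigma\sum_{j\ni n,\,j\ne i}u_j+\sigma u\Big).$$
The function $f$ is convex and $\sigma D$-Lipschitz.

*The tangent recursion.* Apply Lemma 6 with $g$ equal to $\psi_n'$, evaluated at the argument displayed above. In pass $r$,
$$\dot u_i^r=-\sum_{n\in i}\omega^r_{i,n}\Big(\Delta_n+\sigma\sum_{j\ni n,\,j\ne i}\dot u_j\Big),\qquad0\le\omega^r_{i,n}\le3,$$
where $\dot u_j$ is the current value. Write $\dot{\mathbf u}^r=-\mathbf F^r+\mathbf R^r$, with $F_i^r=\sum_{n\in i}\omega_{i,n}^r\Delta_n$. Since $\|Z\|^2\le\kappa$,
$$\|\mathbf F^r\|\le3\kappa\|\dot{\mathbf b}\|,\qquad\|\mathbf R^r\|\le3\sigma\kappa\big(\|\dot{\mathbf u}^{r-1}\|+\|\dot{\mathbf u}^r\|\big).\tag{12}$$
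By (2), we have $6\sigma\kappa\le1$. It follows that
$$\|\dot{\mathbf u}^r\|\le2\|\mathbf F^r\|+6\sigma\kappa\|\dot{\mathbf u}^{r-1}\|.\tag{13}$$
In particular, $\|\dot{\mathbf u}^1\|\le12\kappa\|\mathbf d\|$.

*The mean weights barely depend on the level.* Let $r\in\{2,3\}$, and put $g_n(t)=\psi_n'((Z\mathbf b)_n+\sigma t)$. Let $\Sigma$ be the sum of the other $K-1$ current values $u_j$ of observation $n$. Let $u,u'$ be two conditionally independent draws of $u_i$. By Lemma 6,
$$\mathbb E\omega_{i,n}^r=\mathbb E\,\Xi,\qquad\Xi=\tfrac12\big(g_n(\Sigma+u)-g_n(\Sigma+u')\big)(u-u'),\qquad0\le\Xi\le|u-u'| .$$

Because $r\ge2$, all $K+1$ variables were drawn during this iteration. Each had a conditional density obeying (16) with $\delta=\sigma D$, whatever the past. Hence their joint density $L$, relative to the standard Gaussian on $\mathbb R^{K+1}$, satisfies
$$|\log L(\mathbf t)|\le\sigma D\sum_{j=1}^{K+1}(|t_j|+2).$$
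Write $\mathbb E_0$ for the Gaussian expectation. Use $|L-1|\le|\log L|\,e^{|\log L|}$, and Jensen's inequality over the $K+1$ summands. This gives $\mathbb E_0(L-1)^4\le C(\sigma\kappa)^4$.

Set $\bar\omega_n=\mathbb E_0\Xi\ge0$, which depends on neither $i$ nor $r$. By the Cauchy–Schwarz inequality,
$$|\mathbb E\omega_{i,n}^r-\bar\omega_n|\le\sqrt{\mathbb E_0\Xi}\,\sqrt{\mathbb E_0[\Xi(L-1)^2]}\le C\sigma\kappa\sqrt{\bar\omega_n}.\tag{14}$$

*Dissipation.* Let $W=\sum_n\bar\omega_n\Delta_n^2$. By (14), $\mathbb E\omega_{i,n}^r\le2\bar\omega_n+C\sigma^2\kappa^2$. So, for $r\in\{2,3\}$,
$$\mathbb E\|\mathbf F^r\|^2\le3D\sum_n\Delta_n^2\sum_{i\ni n}\mathbb E\omega_{i,n}^r\le6\kappa W+C\sigma^2\kappa^4\|\mathbf d\|^2 .$$
Combined with (13), this yields
$$\mathbb E\|\dot{\mathbf u}^2\|^2+\mathbb E\|\dot{\mathbf u}^3\|^2\le C\big(\kappa W+\sigma^2\kappa^4\|\mathbf d\|^2\big).\tag{15}$$
Since $\sum_{i\ni n}\dot b_i=\Delta_n$, inequality (14) also gives
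$$\mathbb E\langle\dot{\mathbf b},\mathbf F^3\rangle=\sum_n\Delta_n\sum_{i\ni n}\dot b_i\,\mathbb E\omega_{i,n}^3\ge W-C\sigma\kappa^{3/2}\sqrt W\,\|\mathbf d\| .$$
By (12) and (15),
$$\mathbb E\langle\dot{\mathbf b},\mathbf R^3\rangle\le C\sigma\kappa^{3/2}\sqrt W\,\|\mathbf d\|+C\sigma^2\kappa^3\|\mathbf d\|^2 .$$
Expanding $\dot{\mathbf a}'=\dot{\mathbf b}+\sigma\dot{\mathbf u}^3$, we obtain
$$\mathbb E\|\dot{\mathbf a}'\|^2\le\lambda^2\|\mathbf d\|^2-2\sigma W+C\sigma^2\kappa W+C\sigma^2\kappa^{3/2}\sqrt W\,\|\mathbf d\|+C\sigma^3\kappa^3\|\mathbf d\|^2 .$$
The third term is at most $\sigma W$ by (2). The fourth is at most $\sigma W+C\sigma^3\kappa^3\|\mathbf d\|^2$. Therefore
$$\mathbb E\|\dot{\mathbf a}'\|^2\le(\lambda^2+C\sigma^3\kappa^3)\|\mathbf d\|^2 .$$
Finally, (2) gives $C\sigma^3\kappa^3\le\tau\sigma^2/2\le\lambda-\lambda^2$. ∎

The derivation of (12) and (13) holds for arbitrary input perturbations $(\dot{\mathbf a},\dot{\mathbf b})$. It also holds for part of a pass, with $\dot{\mathbf u}^r$ restricted to the updated coordinates. These then satisfy $\sigma\|\dot{\mathbf u}\|\le\|\dot{\mathbf b}\|+\|\dot{\mathbf a}-\dot{\mathbf b}\|$. We record the consequence for later use.

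**(L)** *For fixed random numbers, any run of consecutive block draws within one pass is a $C$-Lipschitz map of $(\mathbf a,\mathbf b)$.*

**Proof of Theorem 3(b).** Let $V=\|\mathbf x-\mathbf y\|^2/\varepsilon^2$, and let $V'$ be its value after one iteration. We show that $\mathbb E V'^\alpha\le\lambda^\alpha V^\alpha$. For $V>1$, this follows from part (a) and Jensen's inequality.

Let $V\le1$. The coupling of $\mathbf b$ fails with probability at most $\|\mathbf x-\mathbf y\|/(2\sigma)$. Given earlier successes, Lemma 7 and Pinsker's inequality bound the failure probability of each block by $\frac12\kappa\|\mathbf x-\mathbf y\|\le\|\mathbf x-\mathbf y\|/(2\sigma)$. If all these couplings succeed, the chains meet. Hence
$$\Pr(V'>0)\le K\|\mathbf x-\mathbf y\|/\sigma=\sqrt V/2 .$$

By (16), $\mathbb E\|\mathbf X'-\lambda\mathbf x\|^2\le C\sigma^2p$, and likewise for $\mathbf Y'$. Thus $\mathbb EV'\le CK^2p\le Cp^3$. Choose $c$ so that $\alpha\le1/4$ and $(Cp^3)^\alpha\le1.2$. Hölder's inequality gives
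$$\mathbb EV'^\alpha\le(\sqrt V/2)^{1-\alpha}(\mathbb EV')^\alpha\le1.2\cdot2^{-3/4}\,V^\alpha\le\lambda^\alpha V^\alpha .$$

In both cases $\Pr(V'>0)\le V^\alpha$. Writing $V_t$ for the value at time $t$, we get $\Pr(T>t+1)\le\mathbb EV_t^\alpha\le(\lambda^tV_0)^\alpha$. Summing $\min\{1,(\lambda^tV_0)^\alpha\}$ over $t$ bounds the mean. ∎

**Proof of Corollary 2.** We have $\mathbb E\|\mathbf X^0\|^2\le C\sigma^2p$. By Theorem 3(a), the term $\mathbf 1\{G\ge t\}\lambda^{-t/2}(g(\mathbf X^t)-g(\mathbf Y^t))$ has $L^2$ norm at most $C\lambda^{t/4}\sigma\sqrt p$. The series therefore converges in $L^2$, with norm at most $C\sqrt p/(\tau\sigma)$.

The variables $\mathbf X^t$ and $\mathbf Y^{t+1}$ have the same law, which tends to $\pi$ in $W_2$. So the expectations telescope to $\mathbb E_\pi[g]-g(\mathbf 0)$. Finally, $\mathbb E[G]=\sum_{t\ge1}\lambda^{t/2}\le2/(\tau\sigma^2)$. ∎

**Lemma 6.** *Let $q\propto\phi e^{-f}$, with $f$ convex and $\delta$-Lipschitz for some $\delta\le1$. Then*
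$$|\log(q(u)/\phi(u))|\le\delta(|u|+2).\tag{16}$$
*Perturb $f$ in the direction of a nondecreasing function $g$ with $|g|\le1$. The quantile located at $u$ then has derivative $-\omega(u)$, where $0\le\omega\le3$ and $\mathbb E_q[\omega]=\operatorname{Cov}_q(g(u),u)$.*

*Proof.* Take $f(0)=0$. The normalizing constant lies between $e^{-\delta}$ and $\int e^{\delta|u|}\phi(u)\,du\le e^{2\delta}$. This gives (16).

Let $F$ be the distribution function of $q$. The derivative of $F(u)$ under the perturbation is
$$\operatorname{Cov}_q(g,\mathbf 1_{(u,\infty)})\in\big[0,\ 2F(u)(1-F(u))\big].$$
By implicit differentiation, $\omega(u)$ equals this covariance divided by $q(u)$. By (F4), $\omega\le\sqrt{2\pi}<3$. Integrating the covariance over $u$ gives the formula for the mean. ∎

**Lemma 7.** *Consider $\pi$, or (3) with a common $\mathbf b$. The full conditionals of any one block at states $\mathbf x$ and $\mathbf y$ have relative entropy at most $\frac12D\kappa\|\mathbf x-\mathbf y\|^2$.*

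*Proof.* For a level $j$, the two potentials differ uniformly by at most $\delta_j=\sum_{n\in j}(Z|\mathbf x-\mathbf y|)_n$, with absolute values taken coordinatewise. By Hoeffding's lemma, the relative entropy is at most $\delta_j^2/2$. Summing over the block, $\sum_j\delta_j^2\le D\,\|Z|\mathbf x-\mathbf y|\|^2\le D\kappa\|\mathbf x-\mathbf y\|^2$. ∎

### A.4 Proof of Theorem 2

The argument shows that a measure which loses little entropy in one Gibbs sweep is nearly invariant for $Q$, and hence close to $\pi$.

We may assume $\mathrm{KL}(\nu\,|\,\pi)<\infty$. Let $\nu_0=\nu$, $\nu_k=\nu_{k-1}P_k$ and
$$d_k=\mathrm{KL}(\nu_{k-1}\,|\,\pi)-\mathrm{KL}(\nu_k\,|\,\pi).$$
By the chain rule, $d_k$ is the mean relative entropy between the conditionals of block $k$ under $\nu_{k-1}$ and under $\pi$. Applying (F3) conditionally gives $W_2^2(\nu_{k-1},\nu_k)\le2d_k/\tau$. Hence
$$E:=\sum_kW_2(\nu_{k-1},\nu_k)\le\Big(\frac{2K}\tau\sum_kd_k\Big)^{1/2}.$$

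Take $\sigma=\sigma_0$. Let $\hat\nu_k$ be the law of $(\mathbf a,\mathbf b)$ when $\mathbf a\sim\nu_k$ and $\mathbf b$ is drawn as in Algorithm 1. Then $W_2(\hat\nu_{k-1},\hat\nu_k)\le\sqrt2\,W_2(\nu_{k-1},\nu_k)$.

Let $Q_k$ redraw block $k$ under (3), and let $\mathsf S=Q_1\cdots Q_K$ be one pass, with $Q_1$ applied first. Under $\nu_k$, block $k$ has the same conditional law as under $\pi$. Therefore $\hat\nu_kQ_k=\hat\nu_k$. Telescoping and using (L),
$$W_2(\hat\nu_0\mathsf S,\hat\nu_K)\le\sum_kW_2(\hat\nu_{k-1}Q_k\cdots Q_K,\ \hat\nu_kQ_k\cdots Q_K)\le CE .$$
Thus $W_2(\hat\nu_0\mathsf S,\hat\nu_0)\le CE$. Using (L) again,
$$W_2(\nu Q,\nu)\le W_2(\hat\nu_0\mathsf S^3,\hat\nu_0)\le CE .$$
Theorem 3(a) gives $W_2(\nu,\pi)\le W_2(\nu,\nu Q)+\sqrt\lambda\,W_2(\nu,\pi)$. Consequently $W_2(\nu,\pi)\le CE/(\tau\sigma_0^2)$.

By Lemma 7 and the chain rule, $\mathrm{KL}(P(\mathbf x,\cdot)\,|\,P(\mathbf y,\cdot))\le\frac12\kappa^2\|\mathbf x-\mathbf y\|^2$. Joint convexity of relative entropy then gives, for every $\nu$,
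$$\mathrm{KL}(\nu P\,|\,\pi)\le\tfrac12\kappa^2W_2^2(\nu,\pi).\tag{17}$$
Combining these bounds,
$$\mathrm{KL}(\nu P\,|\,\pi)\le\frac{CK\kappa^2}{\tau^3\sigma_0^4}\big(\mathrm{KL}(\nu\,|\,\pi)-\mathrm{KL}(\nu P\,|\,\pi)\big).$$
This rearranges to the first claim.

For the second claim, let $r^2=\mathbb E_\pi\|\mathbf a\|^2$. Integration by parts gives
$$p=-\mathbb E_\pi\langle\mathbf a,\nabla\log\pi(\mathbf a)\rangle\ge\tau r^2-D\sqrt p\,r,$$
so $r\le\sqrt p\,(D/\tau+\tau^{-1/2})$. Apply (17) to the point mass at $\mathbf x$, then the first claim $t$ times, and conclude by Pinsker's inequality. ∎
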